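# Banach spaces in which mutual distances determine the k-centrum value

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $n$ points of a real Banach space $X$, repetitions being allowed, let $r_k$ be the infimum over $x\in X$ of the mean of the $k$ largest distances from $x$ to the points. For each fixed $n\ge3$ and $1\le k\le n$ we find all spaces of dimension at least two in which $r_k$ depends only on the mutual distances of the points. For $n=3$ they are the Hilbert spaces and the spaces with the 3.2 intersection property. For $n\ge4$ they are the Hilbert spaces and the $L_1$-preduals, with one exception: when $n=k=4$ one must add the planes whose unit ball is an affinely regular polygon. No smoothness, strict convexity, reflexivity or separability is assumed.

## 1. Introduction

Throughout, $X$ is a real Banach space with $\dim X\ge2$, and $A=(a_1,\dots,a_n)$ is an $n$-tuple of points. Entries may coincide, as when several customers share a site. We put $d_{ij}=\|a_i-a_j\|$, $\delta(A)=\max d_{ij}$ and, for $1\le k\le n$,

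$$r_k(A,x)=\frac1k\max_{\#K=k}\sum_{i\in K}\|x-a_i\|,\qquad r_k(A)=\inf_{x\in X}r_k(A,x).$$

A minimizer is a *$k$-centrum*. The extreme cases are the Chebyshev radius $r=r_1$ and the median value $\mu=r_n$, and $\mu\le r_k\le r$.

Papini and Puerto [15] estimate $r_k(A)$ in terms of the $d_{ij}$: from below by successive diameters, and from above by the Jung constant. Here we ask when the $d_{ij}$ give its exact value. Call two tuples *isometric* if they have the same $d_{ij}$. We say that $X$ has **property $D(n,k)$** if $r_k(A)=r_k(B)$ for all isometric $n$-tuples $A,B$ in $X$.

Two unrelated mechanisms produce this property. In a Hilbert space, isometric tuples differ by an isometry of the space. On the other hand, suppose that $X$ has the *$n$.2.I.P.*, that is, any $n$ pairwise intersecting closed balls have a common point. Then

$$r_k(A)=\min\Big\{\frac1k\max_{\#K=k}\sum_{i\in K}\rho_i:\ \rho_i\ge0,\ \rho_i+\rho_j\ge d_{ij}\Big\}.\tag{1}$$

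This applies for all $n$ to *$L_1$-preduals*, the spaces whose dual is isometric to an $L_1$-space.

We prove that for $n\ge3$ and $(n,k)\ne(4,4)$ there are no other examples (Theorem 3.1). For medians of four points there is exactly one further family, the affinely regular polygonal planes.

Each of the two main classes has been characterized separately. Aronszajn [1] showed that a norm is Euclidean if $\|x+y\|$ is a function of $\|x\|,\|y\|,\|x-y\|$, and Senechalle [18] reduced this to unit vectors. The $L_1$-preduals are characterized by the equality $r=\delta/2$ for four-point sets [5,11], and by the realization of minimal fillings [2]. Those results prescribe the optimal value, whereas we allow an arbitrary function of the distances.

The closest precedents for an alternative between the two classes assume much more than we do, namely that all nonexpansive maps from subsets of $X$ into $X$ extend nonexpansively. Grünbaum [6] treated planes under this assumption, and Schönbeck [17] strictly convex spaces. The characterizations in [3,14] are of another kind, since they concern the position of optimal points.

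Section 2 collects the tools. Section 3 contains the theorem and its proof for $(n,k)\neq(4,4)$, and Section 4 settles the remaining case. Section 5 treats distinct points and shortest networks.

## 2. Preliminary results

We write $Y=X^{**}$. An *extreme point* is one of the unit ball $B_Y$, unless another set is named. The linear segment is $[a,b]$, and

$$I(a,b)=\{x:\|x-a\|+\|x-b\|=\|a-b\|\}.$$

In $Y$ this set is convex and w\*-compact. It equals $[a,b]$ if $b-a$ is a multiple of an extreme point. The equality $\|x+y\|=\|x\|+\|y\|$ means that $x,y$ have a common norming functional, so it persists when $x$ and $y$ are multiplied by positive numbers.

A triangle is *strict* if its three triangle inequalities are strict. A *junction* of $a_1,a_2,a_3$ is a point lying in all three sets $I(a_i,a_j)$, $i\ne j$.

We use the following published results.

- **(F1)** (Lindenstrauss [11].) These are equivalent: $X$ is an $L_1$-predual; $X$ has the 4.2.I.P.; $X$ has the $n$.2.I.P. for all $n$; $X^{**}$ is an $L_1$-predual.
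- **(F2)** (Lima [10].) $X$ has the 3.2.I.P. if and only if $X^*$ has it.
- **(F3)** (Day [4].) If $\|x+z\|^2+\|x-z\|^2=4$ for all unit vectors $x,z$, the norm comes from an inner product.
- **(F4)** (Local reflexivity [9].) For a finite-dimensional $V\subset Y$ and $\varepsilon>0$ there is a linear map $T:V\to X$ with $(1-\varepsilon)\|y\|\le\|Ty\|\le(1+\varepsilon)\|y\|$. We call it an *$\varepsilon$-copy*. It can be chosen to preserve the values of finitely many given elements of $X^*$.
- **(F5)** (Monotonicity lemma [12].) In a normed plane let $x\neq0$, and let $y$ run along half of a circle centered at $0$, from the direction of $x$ to that of $-x$. Then $\|x-y\|$ is nondecreasing. It is strictly increasing if the plane is strictly convex.

By (F5) and continuity, a triangle can be copied isometrically onto any base of the correct positive length, in any closed half-plane bounded by the line of that base. The possible positions of the third vertex form a compact arc, possibly a point.

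**Proposition 2.1.** *For a tuple $A$ in $X$ or in $Y$, with $r_k$ computed in that space,*

$$r_k(A)=\sup\Big\{\sum\varphi_i(a_i):\ \varphi_i\in X^*,\ \sum\varphi_i=0,\ \|\varphi_i\|\le\tfrac1k,\ \sum\|\varphi_i\|\le1\Big\}.\tag{2}$$

*Every tuple $A$ in $Y$ has a $k$-centrum. For each $\varepsilon>0$ it has an $\varepsilon$-copy $TA$ in $X$ with $|r_k(TA)-r_k(A)|<\varepsilon$.*

**Proof.** Norm $X^n$ and $Y^n$ by $A\mapsto r_k(A,0)$. These are the predual and the dual of $(X^*)^n$, whose unit ball is given by the last two constraints in (2). The number $r_k(A)$ is the distance from $A$ to the diagonal. The Hahn–Banach theorem gives (2) in both spaces, and attainment in $Y$.

Apply (F4) to the span of $A$ and a $k$-centrum, preserving an almost optimal family $(\varphi_i)$. The image of the centrum bounds $r_k(TA)$ from above, and the $\varphi_i$ bound it from below. □

**Proposition 2.2.** *Let $X$ have $D(n,k)$, and fix three multiplicities with sum $n$. For triangles in $Y$ taken with these multiplicities, $r_k$ is a continuous function of the side lengths.*

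**Proof.** For triangles in $X$ it is some function $F$ of the side lengths. Any convergent sequence of triples of side lengths is realized by a bounded sequence of triangles in one fixed plane of $X$. By compactness and the continuity of $r_k$, the function $F$ is continuous. Proposition 2.1 now extends the formula $r_k=F$ to $Y$. □

The next facts go back to Hanner [7] and Lindenstrauss [11].

**Proposition 2.3.** (a) *A Banach space has the 3.2.I.P. if and only if every triangle has a junction.*

(b) *If $r(A)=\delta(A)/2$ for every $m$-tuple in $Y$, then $Y$ has the $m$.2.I.P.*

**Proof.** (a) Choosing radii with $\rho_i+\rho_j=d_{ij}$ produces a junction. Conversely, let $v$ be a junction and let $\rho_i+\rho_j\ge d_{ij}$. At most one index has $\|v-a_i\|>\rho_i$. Moving $v$ towards that $a_i$ by the excess gives a point of all three balls.

(b) Suppose that the balls with centers $a_i$ and radii $\rho_i$ meet pairwise but have no common point. We may assume that $\max_i(\|x-a_i\|-\rho_i)$ attains its positive minimum at $0$. Then some convex combination of norming functionals of the active $a_i$ vanishes. Hence the corresponding vectors $a_i/\|a_i\|$ have Chebyshev radius $1$. Their mutual distances are less than $2$, because $d_{ij}\le\rho_i+\rho_j<\|a_i\|+\|a_j\|$. This contradicts the hypothesis. □

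We turn to plane geometry. By convexity,

$$p\in\operatorname{co}(v,a,b)\ \Longrightarrow\ \|p-a\|+\|p-b\|\le\|v-a\|+\|v-b\|.\tag{3}$$

**Proposition 2.4.** *Let $z,z'$ lie in a closed half-plane bounded by the line $c_1c_2$. Suppose that $z\notin I(c_1,c_2)$ and $\|z'-c_i\|\le\|z-c_i\|$ for $i=1,2$. Then $\|z'-p\|\le\|z-p\|$ for every $p\in[c_1,c_2]$.*

**Proof.** If $z\in\operatorname{co}(c_1,c_2,z')$, convexity of $\|\cdot-c_1\|+\|\cdot-c_2\|$ forces $z=z'$. Otherwise $[p,z]$ meets some $[z',c_i]$. The triangle inequality at the common point gives $\|z'-p\|+\|z-c_i\|\le\|z-p\|+\|z'-c_i\|$. □

The following area computation adapts an idea of Nordlander [13].

**Proposition 2.5.** *Consider an oriented strictly convex plane and $0<\kappa<2$. For a unit vector $x$, let $z(x)$ be the unit vector on the positive side of $x$ with $\|x+z(x)\|=\kappa$. There is a constant $\gamma$ such that*

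$$\|sx+tz(x)\|^2=s^2+t^2+\gamma st$$

*for every real pair $(s,t)$ for which the left side is independent of $x$.*

**Proof.** By (F5), the map $z$ is well defined, continuous and bijective. Since $z(x)\ne-x$, it preserves the orientation of the unit circle. So, as $x$ goes once around the circle, $x$ and $z(x)$ are curves of bounded variation.

Put $\omega=\oint\det(x,dx)=\oint\det(z,dz)>0$ and $u=sx+tz$. Bilinearity gives

$$\oint\det(u,du)=(s^2+t^2+\gamma st)\,\omega$$

for a constant $\gamma$. If $(s,t)\ne(0,0)$, then $u$ winds once around the origin, as one sees by deforming $(s,t)$ to $(1,0)$. If moreover $\|u\|$ is constant, the integral equals $\|u\|^2\omega$. □

## 3. General results on k-centra and mutual distances

**Theorem 3.1.** *Let $X$ be a real Banach space with $\dim X\ge2$, let $n\ge3$ and $1\le k\le n$. Tuples may have repeated entries.*

(a) *If $n=3$, then $X$ has $D(n,k)$ if and only if it is a Hilbert space or has the 3.2.I.P.*

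(b) *If $n\ge4$ and $(n,k)\ne(4,4)$, then $X$ has $D(n,k)$ if and only if it is a Hilbert space or an $L_1$-predual.*

(c) *$X$ has $D(4,4)$ if and only if it is a Hilbert space, an $L_1$-predual, or a plane whose unit ball is an affinely regular polygon.*

Parts (a) and (b) will follow from three propositions. The first uses triangles for which a vertex is a $k$-centrum.

**Proposition 3.1.** *If $X$ has $D(n,k)$ with $k\ge3$ and $k\ne4$, then $X$ is a Hilbert space or has the 3.2.I.P.*

**Proof.** Write $k=w_0+w_1+w_2$ with positive integers satisfying strict triangle inequalities. One can use $(m,m,1)$ for $k=2m+1$, and $(m,m,2)$ for $k=2m+2\ge6$. Fix any ordering of these weights.

Call a pair $(x,y)$ of nonzero vectors of $Y$ *wide* if $0$ minimizes

$$W(v)=w_0\|v\|+w_1\|v-x\|+w_2\|v-y\|.$$

Equivalently, $x$ and $y$ have norming functionals $f,g$ with

$$\|w_1f+w_2g\|\le w_0.\tag{4}$$

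Thus wideness depends only on the rays of $x$ and $y$. The pair $(x,-x)$ is wide, and $(x,x)$ is not.

Let $A$ consist of $0,x,y$ with multiplicities $w_0+n-k,\ w_1,\ w_2$. Near $0$ we have $kr_k(A,v)=W(v)$. By convexity, $(x,y)$ is wide exactly when $kr_k(A)=w_1\|x\|+w_2\|y\|$. By Proposition 2.2, wideness is therefore a closed condition on $(\|x\|,\|y\|,\|x-y\|)$. For $s,t>0$ put

$$N(s,t)=\min\{\|sx-ty\|:\ \|x\|=\|y\|=1,\ (x,y)\text{ wide}\}.$$

Take an oriented plane $P\subset Y$ and a unit vector $x\in P$. Let $y$ move along the unit circle from $x$ to $-x$ in the negative direction, and denote by $-z(x)$ its first position with $(x,y)$ wide. During this motion $\|sx-ty\|$ increases, weakly, from $|s-t|$ to $s+t$. When it equals $N(s,t)$, the pair is wide. Hence

$$\|sx+tz(x)\|=N(s,t)\qquad\text{for all }s,t>0.\tag{5}$$

The right side depends neither on $x$ nor on $P$. Note that $\kappa=N(1,1)>0$.

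*Suppose that $\kappa<2$.* Then $z(x)$ lies strictly on the positive side of $x$. We claim that $P$ is strictly convex.

Otherwise, let $[p,q]$ be a maximal segment of the unit circle, positively oriented, and let $f$ be its supporting functional. For $x$ in the open segment, $\|x+tz(x)\|=f(x+tz(x))$ for small $t>0$. So $N(1,\cdot)$ is affine on some interval $(0,t_0]$. By (5) it follows that $f$ norms $x+t_0z(x)$ for *every* $x$ in the open segment.

Let $x\to q$, with $z(x)\to z$ along a subsequence. Since $\|q+z\|=\kappa\in(0,2)$, the vector $z$ lies strictly on the positive side of $q$. But $f$ norms $q+t_0z$, contrary to the maximality of $[p,q]$. This proves the claim.

Proposition 2.5 and (5) now show that the squared norm is a quadratic form on each open cone spanned by $x$ and $z(x)$. These cones cover the connected set $P\setminus\{0\}$, so $P$ is Euclidean. Since $P$ was arbitrary, $X$ is a Hilbert space.

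*Suppose that $\kappa=2$ for every ordering of the weights.* Then all wide pairs satisfy $\|x-y\|=\|x\|+\|y\|$. Given $a_0,a_1,a_2\in Y$, let $v$ minimize $\sum w_i\|v-a_i\|$. There are $f_i\in B_{Y^*}$ with $f_i(a_i-v)=\|a_i-v\|$ and $\sum w_if_i=0$.

By (4), for $i\neq j$ the pair $(a_i-v,a_j-v)$ either has a zero entry or is wide for a suitable ordering. Hence $v$ is a junction. By Proposition 2.3(a), $Y$ has the 3.2.I.P., and by (F2) so does $X$. □

For $k=1,2,4$ such weights do not exist. We use triangles of radius $\delta/2$ instead.

**Proposition 3.2.** *Suppose that $X$ has $D(n,k)$, where either $k\le2$ and $n\ge3$, or $k=4$ and $n\ge5$. Then $X$ is a Hilbert space or has the 3.2.I.P.*

**Proof.** Let $x,y\in Y$ with $\|x\|=1$. Let $A$ contain each of $x,-x$ with multiplicity $\lceil k/2\rceil$, and $y$ in the remaining places; there is at least one such place. Then $r_k(A)\ge1$. We claim that equality holds exactly when $x,-x,y$ lie in a ball of radius $1$.

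Only necessity for even $k$ needs proof, and we argue as in [15, Theorem 3.2]. Let $r_k(A,v)=1$, and say $\alpha=\|v-x\|\ge\beta=\|v+x\|$. Then $\alpha+\beta=2$ and $\|v-y\|\le\beta$. Moving $v$ towards $x$ by $\alpha-1$ gives the required center.

By Proposition 2.2, whether a triangle with a side of length $2$ lies in a ball of radius $1$ is a closed condition on its side lengths. If $e$ is extreme, the only ball of radius $1$ containing $\pm e$ is $B_Y$. Consequently:

$(*)$ *If some triangle with sides $2,a,b$ lies in a ball of radius $1$, if $e$ is extreme, and if $\|w-e\|=a$ and $\|w+e\|=b$, then $\|w\|\le1$.*

*Case 1: $Y$ is strictly convex.* Suppose that two pairs of unit vectors satisfy

$$\|x+z\|=\|x'+z'\|=b\in(0,2),\qquad a=\|x-z\|>\|x'-z'\|.$$

Move $z'$ slightly along the unit circle towards $-x'$, and then dilate it slightly. We get $z''$ with $\|z''\|>1$, $\|z''-x'\|<a$ and $\|z''+x'\|<b$. In the same half-plane choose $w$ with $\|w-x'\|=a$ and $\|w+x'\|=b$. Proposition 2.4 and $(*)$ give $\|z''\|\le\|w\|\le1$, a contradiction.

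So $\|x-z\|$ is a function of $\|x+z\|$ on pairs of unit vectors. Proposition 2.5, with $(s,t)=(1,\pm1)$, gives $\|x+z\|^2+\|x-z\|^2=4$. By (F3), $X$ is a Hilbert space.

*Case 2: $Y$ is not strictly convex.* Let $L$ be the largest $a\in[0,2]$ for which triangles with sides $2,a,2$ lie in a ball of radius $1$. If $[p,q]$ is a nontrivial segment of the unit sphere, the triangle $-p,p,q$ shows that $L>0$.

Take an extreme point $e$ and a plane $P$ through $0$ and $e$. On the two sides of $\mathbb Re$ choose $y_\pm$ with $\|y_\pm-e\|=L$ and $\|y_\pm+e\|=2$. By $(*)$ both points lie in $B_Y$. Hence they are off the line $\mathbb Re$, and the segments $[e,y_\pm]$ lie in the unit sphere.

The triangle $-e,y_+,y_-$ lies in $B_Y$ and has two sides of length $2$, so $\|y_+-y_-\|\le L$. Writing $y_+=e+Lu$ and $y_-=e+Lv$, we have

$$\|u\|=\|v\|=1,\qquad\|u-v\|\le1.$$

Since $e$ is extreme, $u$ and $v$ are independent. Write $-e=\alpha u+\beta v$. A norm-one functional $g$ equal to $1$ on $[e,y_-]$ has $g(v)=0$, $-1\le g(u)\le0$ and $\alpha g(u)=-1$. Thus $\alpha\ge1$, and similarly $\beta\ge1$.

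Taking norms in $(\alpha+\beta)u=-e+\beta(u-v)$ gives $\alpha\le1$, and similarly $\beta\le1$. Therefore $\|u\pm v\|\le1$. The two supporting functionals give the matching lower bound, so

$$\|su+tv\|=\max(|s|,|t|).$$

Every triangle of $Y$ has an isometric copy in $P\cong\ell_\infty^2$, where $r=\delta/2$. Scaling to $\delta=2$, we conclude that $r=\delta/2$ for all triangles of $Y$. Apply Proposition 2.3(b) and (F2). □

We now pass from three points to four. The embedding in part (a) below is classical; see [8]. The use of extreme zero-sum families in part (b) follows Lima [10].

**Proposition 3.3.** *Let $X$ have the 3.2.I.P.*

(a) *Every four-point metric space has an isometric copy $B$ in $X$ with $r(B)=\delta(B)/2$.*

(b) *If $X$ is not an $L_1$-predual, then for each $n\ge4$ it contains an $n$-tuple $A$ with exactly four distinct entries and $\mu(A)>\delta(A)/2$.*

**Proof.** (a) The junction of a strict triangle yields three unit vectors at mutual distances $2$. Two of them, say $x$ and $y$, satisfy $x\ne-y$. Let $w$ be a junction of $0,x,-y$, and put $u=x-w$, $v=-y-w$. Then $\|u\|=\|v\|=1-\|w\|$ and $\|u-v\|=2\|u\|>0$. Also

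$$2=\|x-y\|\le2\|w\|+\|u+v\|,$$

so $\|u+v\|=2\|u\|$. Hence $u,v$ span a copy of $\ell_1^2\cong\ell_\infty^2$, in which all finite sets have $r=\delta/2$.

Label the four given points so that $d_{13}+d_{24}$ is the largest of the three sums over pairings. In $\ell_1^2$ take an axis-parallel rectangle, possibly degenerate, with corners numbered cyclically. Give its sides $12$ and $23$ the lengths

$$\tfrac12(d_{13}+d_{24}-d_{14}-d_{23}),\qquad\tfrac12(d_{13}+d_{24}-d_{12}-d_{34}).$$

Move corner $i$ into its outward quadrant by the distance $\frac12(d_{i,i-1}+d_{i,i+1}-d_{i-1,i+1})$, with indices modulo $4$. The resulting points have distances $d_{ij}$.

(b) Consider the w\*-compact convex set

$$H=\Big\{(\varphi_i)\in(X^*)^4:\ \sum\varphi_i=0,\ \sum\|\varphi_i\|\le1\Big\}.$$

Suppose that all its extreme points have at most two nonzero entries. Then (2) gives $r=\delta/2$ for quadruples in $X$, and hence in $Y$ by Proposition 2.1. By Proposition 2.3(b) and (F1), $X$ would be an $L_1$-predual. So $H$ has an extreme point $(\varphi_i)$ with at least three nonzero entries. Necessarily $\sum\|\varphi_i\|=1$.

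For $i\ne j$, (F2) provides a junction $\psi$ of $0,\varphi_i,-\varphi_j$. Split off from $(\varphi_l)$ the family with $\psi$ in place $i$ and $-\psi$ in place $j$. Both parts have sum zero, and their total norms add up to $1$. Extremality forces $\psi=0$, that is, $\|\varphi_i+\varphi_j\|=\|\varphi_i\|+\|\varphi_j\|$. Since $\sum\varphi_l=0$, all four norms are then equal to $1/4$.

Put $f_i=4\varphi_i$, and $g_j=(f_j+f_4)/2$ for $j=1,2,3$. Then $f_i=\sum_j\sigma_{ij}g_j$, where

$$\sigma_1=(1,-1,-1),\quad\sigma_2=(-1,1,-1),\quad\sigma_3=(-1,-1,1),\quad\sigma_4=(1,1,1).$$

Thus $\pi=(g_1,g_2,g_3)$ is a contraction into $\ell_1^3$.

Choose unit vectors $y_j\in Y$ with $g_j(y_j)=1$. Each $y_j$ takes the value $1$ on $f_j$ and $f_4$, and hence $-1$ on the other two $f_i$. So $\pi y_j$ is the $j$th basis vector. The four points $\sum_j\sigma_{ij}y_j$ have mutual distances at most $4$. By (F4) we obtain points

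$$a_1,\dots,a_4\in X,\qquad\pi a_i=\sigma_i,\qquad\|a_i-a_l\|\le4(1+\varepsilon).\tag{6}$$

Give them multiplicities $n_1\ge n_2\ge n_3\ge n_4\ge1$ with sum $n$ and $n_1<n/2$; nearly equal multiplicities will do. Estimating each coordinate of $\pi$ separately, we get

$$n\mu(A)\ge2\sum_{j=1}^3\min(n_j+n_4,\ n-n_j-n_4)=2\min(n+2n_4,\ 2n-2n_1)>2n.$$

This bound does not depend on $\varepsilon$, so $\mu(A)>\delta(A)/2$ when $\varepsilon$ is small. □

**Corollary 3.1.** *A space with the 3.2.I.P. and with $D(n,k)$ for some $n\ge4$ and $1\le k\le n$ is an $L_1$-predual.*

**Proof.** Otherwise Proposition 3.3 gives isometric $n$-tuples with $r_k(A)\ge\mu(A)>\delta(A)/2=r(B)\ge r_k(B)$. □

**Proof of Theorem 3.1(a), (b).** Sufficiency was explained in the introduction. Propositions 3.1 and 3.2 cover all pairs $(n,k)\ne(4,4)$ with $n\ge3$, and Corollary 3.1 completes the case $n\ge4$. □

## 4. Medians of four points

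For a quadruple $A$, let $M(A)$ be the largest of the three sums $d_{ij}+d_{lm}$ over pairings, and let $S(A)=\min_i\sum_jd_{ij}$. Clearly

$$M(A)\le4\mu(A)\le S(A).$$

If one of the four triangles is not strict, then $M(A)=S(A)$. In particular, repeated points carry no information here, and a different method is needed.

**Proposition 4.1.** *A plane whose unit ball is an affinely regular polygon has $D(4,4)$.*

**Proof.** We first recall the solution of the four-point problem in a normed plane [16]. If two segments with complementary endpoints meet, then $4\mu=M$. Otherwise one point, say $a_4$, lies in the convex hull of the others. For any $v$, it then lies in some $\operatorname{co}(v,a_i,a_j)$. By (3),

$$\|v-a_i\|+\|v-a_j\|\ge d_{i4}+d_{j4}\quad\text{for some }1\le i<j\le3.\tag{7}$$

Adding the triangle inequality for the other two points gives $4\mu=S$.

Suppose that $A,B$ are isometric and $\mu(A)>\mu(B)$. Then $M<S$, so all triangles are strict. We can label the points so that $a_4\in\operatorname{co}(a_1,a_2,a_3)$ and $[b_1,b_2]$ meets $[b_3,b_4]$.

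We use the following observation twice. Suppose that $x\in I(a,b)$ and that neither $x-a$ nor $b-x$ is a multiple of a vertex of the polygon. Then both vectors lie in the open cone over the same edge. So $x$ is interior to $I(a,b)$, and near $x$ the function $\|\cdot-a\|$ is affine, with level lines transversal to $b-a$.

Let $q$ be the point of $[b_3,b_4]\cap I(b_1,b_2)$ nearest to $b_4$. It is a boundary point of $I(b_1,b_2)$, different from $b_1$ and $b_2$. Put $t=\|q-b_1\|$, $u=\|q-b_2\|$ and $z=b_3-q$. By the observation, there is a vertex $e$ with $b_1-q=te$ or $b_2-q=-ue$. In either case

$$\|z-te\|\ge d_{13},\qquad\|z+ue\|\ge d_{23}.\tag{8}$$

Indeed, suppose that $b_1-q=te$; the other case is symmetric. If $q\in[b_1,b_2]$, both relations are equalities. If not, the ray from $q$ through $b_3$ crosses $[b_1,b_2]$. The directions $e,\ z,\ b_2-q,\ -e$ then occur in this order in a half-plane, and (F5) applies.

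Next consider the points of $\operatorname{co}(a_1,a_2,a_3)$ at distances $t,u$ from $a_1,a_2$. Let $p$ be one of them farthest from the line $a_1a_2$. We claim that

$$\|a_3-p\|\le\|b_3-q\|.\tag{9}$$

If $p\in[a_i,a_3]$ for $i=1$ or $2$, this is the triangle inequality for $b_i,q,b_3$. Otherwise the observation gives a vertex $e'$ with $a_1-p=te'$ or $a_2-p=-ue'$. For $z'=a_3-p$ we then have

$$\|z'-te'\|\le d_{13},\qquad\|z'+ue'\|\le d_{23}.\tag{10}$$

For example, if $a_1-p=te'$, then $-e'$ lies in the cone spanned by $z'$ and $a_2-p$, and (F5) applies again.

A symmetry of the polygon takes $e'$ to $e$ and places $z'$ in the same closed half-plane as $z$. Now (8), (10) and Proposition 2.4 prove (9).

It follows that

$$\|p-a_1\|+\|p-a_2\|=d_{12}<d_{14}+d_{24},$$

$$\|p-a_i\|+\|p-a_3\|\le\|q-b_i\|+\|q-b_3\|\le d_{i4}+d_{34}\qquad(i=1,2).$$

Since $d_{i3}<d_{i4}+d_{34}$, moving $p$ slightly towards $a_3$ makes all three sums strictly smaller than the right-hand sides. This contradicts (7). □

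For the converse we recover a comparison like (9) from property $D(4,4)$. Fix a triangle in $Y$ with $a_1\ne a_2$. On $I(a_1,a_2)$ define the nonnegative convex functions

$$u_i(q)=\|a_3-q\|+\|q-a_i\|-d_{i3}\qquad(i=1,2).$$

Their sum is $2\|a_3-q\|$ plus a constant. Call $p\in I(a_1,a_2)$ *efficient* if no $q\in I(a_1,a_2)$ satisfies $u_1(q)\le u_1(p)$, $u_2(q)\le u_2(p)$ and $\|a_3-q\|<\|a_3-p\|$.

**Proposition 4.2.** *Let $X$ have $D(4,4)$, and let $p$ be efficient. Let $c_1,c_2,c_3$ be an isometric triangle in $Y$ such that $c_2-c_1$ is a multiple of an extreme point. If $\dim X=2$, assume that the two triangles are not oppositely oriented. Let $p'\in[c_1,c_2]$ satisfy $\|p'-c_1\|=\|p-a_1\|$. Then $\|a_3-p\|\le\|c_3-p'\|$.*

**Proof.** Suppose that $\|a_3-p\|>\|c_3-p'\|$. Then $p\ne a_1,a_2,a_3$. Efficiency implies

$$I(a_1,a_2)\cap I(a_3,p)=\{p\}.\tag{11}$$

In particular $a_1,a_2\notin I(a_3,p)$ and $a_3\notin I(a_1,a_2)$, so the triangle $a_1a_2a_3$ is strict.

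Put $a_4=p+\eta(a_3-p)$ and $A=(a_1,\dots,a_4)$. For all small $\eta>0$:

1. the triangles $a_1a_2a_3$ and $a_1a_2a_4$ are strict;
2. $d_{24}+d_{34}<d_{12}+d_{13}$ and $d_{14}+d_{34}<d_{12}+d_{23}$;
3. $4\mu(A)>d_{12}+d_{34}$.

Property 1 uses (11) and $p\ne a_1,a_2$. Property 2 holds already at $\eta=0$. Property 3 holds because a median exists in $Y$, while $I(a_3,a_4)\subset I(a_3,p)\setminus\{p\}$ misses $I(a_1,a_2)$.

An *unfolding* of $A$ is a coplanar quadruple $B$, with $b_3,b_4$ on opposite sides of the line $b_1b_2$, which has the same distances as $A$ except possibly for $\|b_3-b_4\|$. If $\|b_3-b_4\|\le d_{34}$, then $[b_3,b_4]$ meets $[b_1,b_2]$. Otherwise $b_1$ or $b_2$ would lie in the convex hull of the other three points, and (3) would contradict property 2. We also have:

4. every unfolding of the form $(a_1,a_2,a_3,b_4)$ has $\|a_3-b_4\|>d_{34}$.

If not, let $q\in[a_1,a_2]\cap[a_3,b_4]$. Then $\|a_3-q\|\le d_{34}<\|a_3-p\|$ and

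$$\|a_3-q\|+\|q-a_i\|\le d_{34}+d_{i4}\le\|a_3-p\|+\|p-a_i\|\qquad(i=1,2),$$

contrary to efficiency.

We now move to $X$; if $\dim X=2$, all copies are taken to be the identity. For fixed $\eta$, properties 1–3 pass to sufficiently good copies from Proposition 2.1. Property 4 passes too, by compactness in the plane of $a_1,a_2,a_3$. Letting $\eta\to0$, we obtain quadruples $A^j$ in $X$ with properties 1–4, whose distances converge to those of $(a_1,a_2,a_3,p)$.

Assume $c_1=0$, and let $T_j$ be a $1/j$-copy of $\operatorname{span}(c_2,c_3)$. In its range choose an unfolding of $A^j$ with $b_1=0$, with $b_2$ on the ray of $T_jc_2$, and with $b_3$ on the side of $T_jc_3$. Along a subsequence the preimages converge to a quadruple $(c_1,c_2,z,p')$; the last entry is $p'$ because $I(c_1,c_2)=[c_1,c_2]$. Proposition 2.4 gives

$$\|z-p'\|\le\|c_3-p'\|<\|a_3-p\|.$$

So for some $j$, the quadruple $A^j$ has an unfolding with $\|b_3-b_4\|<d^j_{34}$. By property 4 it also has one with $\|b_3-b_4\|>d^j_{34}$.

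Translate both unfoldings so that $b_1=0$. Join their frames $(b_2,b_3)$ by a path of independent pairs in $X$, keeping the first vector of length $d_{12}^j$. This is always possible if $\dim X\ge3$, and in a plane it is possible by the assumption on orientation. Over each frame, the unfoldings with that base and that choice of sides form a product of two nonempty compact arcs. The total family is compact and has connected fibers over an interval, so it is connected.

Hence some unfolding $B$ has $\|b_3-b_4\|=d^j_{34}$. It is isometric to $A^j$, and its two segments meet. Thus $4\mu(B)=d^j_{12}+d^j_{34}<4\mu(A^j)$, contradicting $D(4,4)$. □

**Corollary 4.1.** *Let $X$ have $D(4,4)$. Let $e,e'$ be extreme points, and let $H,H'$ be half-planes in $Y$ bounded by $\mathbb Re$ and $\mathbb Re'$. If $\dim X=2$, assume that $(e,H)$ and $(e',H')$ have the same orientation. Then there is a linear isometry between the two planes taking $e$ to $e'$ and $H$ to $H'$.*

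**Proof.** Fix $z\in H\setminus\mathbb Re$. For large $R$, choose $z_R\in H'$ with $\|z_R\pm Re'\|=\|z\pm Re\|$. On $[-R,R]$ put $h(t)=\|z-te\|$ and $h_R(t)=\|z_R-te'\|$.

If $te$ is efficient for the triangle $-Re,Re,z$, Proposition 4.2 gives $h(t)\le h_R(t)$. If it is not, then $h(s)+|s-t|\le h(t)$ for some $s\ne t$, say $s<t$. Being convex and 1-Lipschitz, $h$ then has slope $1$ on $[s,R]$. So $h(t)=h(R)-(R-t)\le h_R(t)$ in this case too.

By symmetry $h=h_R$. A limit point $z'$ of $z_R$ as $R\to\infty$ satisfies $\|z'-te'\|=\|z-te\|$ for all real $t$. Map $e$ to $e'$ and $z$ to $z'$. □

**Proof of Theorem 3.1(c).** Sufficiency follows from the introduction and Proposition 4.1. Let $X$ have $D(4,4)$. By Corollary 4.1, all two-dimensional subspaces of $Y$ containing an extreme point are isometric to one plane $P_0$. For each unit $\varphi\in X^*$, choose an extreme point $e_\varphi$ with $\varphi(e_\varphi)=1$.

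*Step 1: if $P_0$ is Euclidean, then $X$ is a Hilbert space.* On the span of finitely many independent extreme points, the squared norm is a quadratic polynomial in each coordinate separately. It is therefore a polynomial, and by homogeneity a quadratic form. So the span $V$ of all extreme points is an inner product space. The points $e_\varphi$ show that $X^*$ embeds isometrically in $V^*$, which proves the assertion.

*Step 2: otherwise the ball of $P_0$ is an affinely regular polygon.* A non-Euclidean plane has a finite group of linear isometries. By Corollary 4.1, two independent extreme points $e,e'$ are related by an orientation-preserving isometry $U$ of their span. Hence $\|e+e'\|$ takes only finitely many values on pairs of extreme points.

Call distinct extreme points *adjacent* if $\|e+e'\|=2$. Since $\|e_\varphi+e_\psi\|\ge2-\|\varphi-\psi\|$, the points $e_\varphi,e_\psi$ are equal or adjacent whenever $\varphi,\psi$ are sufficiently close. The sphere of $X^*$ is connected, so all $e_\varphi$ lie in one component $C$ of the adjacency graph. As $e_\varphi\ne e_{-\varphi}$, there is an adjacent pair $e,e'$.

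The corresponding $U$ is a rotation of finite order for an invariant Euclidean structure. The segments $U^j[e,e']$ are consecutive edges of the unit circle. Thus the ball of $P_0$ is an affinely regular $2m$-gon, with $m\ge2$.

If $\dim X=2$ we are done. From now on $\dim X\ge3$.

*Step 3: if $m=2$, then $X$ is an $L_1$-predual.* Take a triangle in $Y$ with $a_1\ne a_2$. Copy it in a plane $\ell_1^2$ whose first basis vector is extreme, as $(0,0),(d_{12},0),(\xi,\zeta)$ with $0\le\xi\le d_{12}$. Every point of this base lies in $I(c_1,c_3)\cup I(c_2,c_3)$. By Proposition 4.2, every efficient $p$ therefore has $u_1(p)=0$ or $u_2(p)=0$.

By w\*-compactness we can choose $p$ minimizing $\max(u_1,u_2)$ and, subject to this, $u_1+u_2$. Such a point is efficient. If $u_1(p)=0<u_2(p)$, a small move towards $a_2$ decreases the maximum, and the symmetric case is excluded in the same way. So $u_1(p)=u_2(p)=0$, and $p$ is a junction. Proposition 2.3(a), (F2) and Corollary 3.1 finish this step.

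*Step 4: $m\ge3$ is impossible.* Put $c=2\cos(\pi/m)$, and let $L$ be the edge length of the polygon. Consecutive vertices satisfy $v_{j-1}+v_{j+1}=cv_j$. The supporting functional of an edge takes on successive vertices the values

$$1=\gamma_{-1}=\gamma_0>\gamma_1>\dots>\gamma_{m-1}=\gamma_m=-1,\qquad\gamma_{j-1}+\gamma_{j+1}=c\gamma_j.$$

In particular $\gamma_1=c-1$. We record three facts about adjacent extreme points $e,e'$.

(i) *All vertices of the polygon in $\operatorname{span}(e,e')$ are extreme points of $B_Y$.*

Every $y\in B_Y$ with $\|y+e\|=2$ lies on an edge at $e$ of some plane section, so $\|y-e\|\le L$. Let

$$\Gamma=\{y\in B_Y:\ \|y+e\|=2,\ \|y-e\|=L\}.$$

It follows that $\Gamma$ contains any two points of $B_Y$ whose midpoint it contains. The set $\Gamma$ consists of the neighbors of $e$ in all plane sections, so the affine involution $y\mapsto ce-y$ preserves it. Hence $ce-e'$ is extreme. Continue around the polygon.

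(ii) *If $f$ is an extreme point of $B_{Y^*}$, then $f(e)=\gamma_j$ for some $0\le j<m$, and $\gamma_{j+1}\le f(e')\le\gamma_{j-1}$.*

The set of $f\in B_{Y^*}$ with $f(e)\in\{\gamma_0,\dots,\gamma_{m-1}\}$ is w\*-closed. It contains a norming functional of every vector, obtained by extending an edge functional. By Milman's theorem it contains all extreme points of $B_{Y^*}$. In the dual polygon of $\operatorname{span}(e,e')$, the section $\{f(e)=\gamma_j\}$ joins two vertices, whose values at $e'$ are $\gamma_{j\pm1}$. This gives the inequalities.

(iii) *If such an $f$ has $f(e)=f(e')=\gamma_j$ with $0<j<m-1$, then $\gamma_j=0$.*

By (i) and (ii), the number $f(ce-e')=\gamma_{j-1}+\gamma_{j+1}-\gamma_j$ is one of the $\gamma_i$. It lies strictly between $\gamma_{j+1}$ and $\gamma_{j-1}$, so it equals $\gamma_j$. Thus $(c-2)\gamma_j=0$.

The component $C$ separates the points of $X^*$, so it is not contained in a two-dimensional subspace. By (i) and connectedness, there are consecutive vertices $v_{-1},v_0,v_1$ of a polygon of extreme points, and an extreme point $w$ outside its plane which is adjacent to $v_0$.

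Let $J=\{f\in B_{Y^*}:f(v_0)=1\}$. By (ii), on extreme points of $J$ the pair $(f(w),f(v_1))$ belongs to $\{1,\gamma_1\}^2$. At least three of these four pairs occur. Otherwise some $y\notin\mathbb Rv_0$ would be constant on $J$, which is impossible because $v_0$ is a vertex of the section by $\operatorname{span}(v_0,y)$.

Replacing $w$ by $cv_0-w$ interchanges the two values of $f(w)$. So we may assume that $(1,1)$ and $(1,\gamma_1)$ both occur. In the second case $f(v_{-1})=1$. Hence $w$ is adjacent to all three of $v_{-1},v_0,v_1$.

Extend an edge functional to an extreme point $f$ of $B_{Y^*}$ with

$$(f(v_1),f(v_0),f(v_{-1}))=(\gamma_0,\gamma_1,\gamma_2).$$

Fact (ii), applied at $v_1$ and at $v_{-1}$, gives $f(w)=\gamma_1=f(v_0)$. By (iii), $\gamma_1=0$. Thus $m=3$, $c=L=1$ and $v_0=v_1+v_{-1}$.

By (i), the points $w-v_{\pm1}$ are extreme. They are adjacent to $v_0$, since $\|w-v_{\pm1}+v_0\|=\|w+v_{\mp1}\|=2$. Therefore $\|w-v_{\pm1}-v_0\|=1$, and adding these two vectors gives $\|2w-3v_0\|\le2$. However, the hexagon in $\operatorname{span}(v_0,w)$ has an edge functional equal to $1$ at $v_0$ and $0$ at $w$. So $\|2w-3v_0\|\ge3$, a contradiction. □

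## 5. Concluding remarks

In [15] the points of $A$ are distinct. For $n=3$ and for $n=k=4$ this makes no difference to Theorem 3.1, because tuples with a repetition have a value determined by their distances in every space. For the other pairs our proof uses multiplicities, and we make no claim about sets of exactly $n$ distinct points. The following version involves no multiplicities.

**Corollary 5.1.** *Fix $k\in\{1,2,3\}$. The value $r_k$ is determined by mutual distances on all three-point and four-point subsets of $X$ if and only if $X$ is a Hilbert space or an $L_1$-predual.*

**Proof.** Use Theorem 3.1(a), and then Proposition 3.3 with $n=4$. □

The same argument applies to Steiner's problem. Let $\lambda(A)$ be the infimum of the lengths of finite trees in $X$ whose vertices include $A$. Bednov and Borodin [2] characterized the $L_1$-preduals as the spaces in which every finite set has a shortest network of the least length compatible with its distances. We can now allow any dependence on the distances.

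**Corollary 5.2.** *The length $\lambda$ is determined by mutual distances on all three-point and four-point subsets of $X$ if and only if $X$ is a Hilbert space or an $L_1$-predual. It is then so determined on all finite subsets.*

**Proof.** In both classes, an isometry between finite sets extends nonexpansively to any finite set of additional vertices. This gives sufficiency and the last assertion.

Conversely, $\lambda=3\mu$ for triangles. By Theorem 3.1(a), it remains to exclude a space with the 3.2.I.P. which is not an $L_1$-predual. Take the points in (6). In any tree containing them, they can be paired by two edge-disjoint paths. Two coordinates of $\pi$ vary by at least $2$ along each of these paths, and the third varies by at least $2$ on the tree. Hence $\lambda(A)\ge10$.

The isometric copy $B$ from Proposition 3.3(a) has $\lambda(B)\le4r(B)\le8(1+\varepsilon)$, which is smaller when $\varepsilon<1/4$. □
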